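# Weighted Bootstrapping of Reweighted Means: The Dimension Limit for Log-Concave Populations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Haeusler, Mason and Newton [13] asked whether freely chosen random weights can improve on Efron's bootstrap [10], and they turned the choice of weights into a moment problem. Here we study this question for the mean of a $d$-dimensional log-concave population, where one estimated distribution must give the sampling probability of any given Borel set. For the ordinary mean of $n$ observations, no method does this uniformly once $d/n^2\to\infty$. We show that if the *estimate itself* is slightly reweighted, at an asymptotically negligible cost in variance, then a weighted bootstrap does it at the rate $n^{-1/2}$ whenever
$$\log d=o(n^{1/3}).$$
This range is exact. Outside it, no estimate that is asymptotically as precise as the sample mean has a sampling distribution that can be estimated in this sense.

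To explain the idea, let $X_1,\dots,X_n$ be iid with distribution $F$, mean $\mu$ and covariance $\Sigma$. For $y\in\mathbb R^n$ put $m_j(y)=n^{-1}\sum_i y_i^j$. For $j\ge2$, the $j$th cumulant of
$$n^{-1/2}\sum_{i=1}^n y_i(X_i-\mu)\tag{1.1}$$
is $n^{1-j/2}m_j(y)$ times that of $F$. The error of the sample mean corresponds to $y=(1,\dots,1)$. A bootstrap needs $m_1(y)=0$, so that (1.1) can be computed from the data. But
$$m_4-2m_3-m_2+2m_1+1=\frac1n\sum_i(y_i^2-y_i-1)^2\ge0,\tag{1.2}$$
so $m_1=0$ and $m_2=m_3=1$ force $m_4\ge2$. This is the obstruction met in Section 5 of [13]. It leaves a gap of order $1/n$ in each coordinate, and the gaps together become visible when $d\gg n^2$.

We close the gap from the other side. Giving two observations the weights $\pm n^{1/4}$ in the estimate raises $m_4$ by about 2, while changing the variance only by a factor $1+O(n^{-1/2})$. With $O(k^3)$ exceptional weights, we can match $m_2,\dots,m_k$ exactly.

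Bootstrap theorems with $\log d$ growing like a power of $n$ are known for rectangles and related simple sets; see Chernozhukov, Chetverikov and Kato [6], and [7, 15]. The results of Zhilova [18] and Fang and Koike [11] for balls or convex sets allow polynomial dimension. Cattaneo, Masini and Underwood [5] use higher moment matching and note the obstruction (1.2) for multipliers. Under a Poincaré inequality, Courtade, Fathi and Pananjady [8] and Fathi [12] obtain normal approximations, with higher accuracy when the population has further Gaussian moments. We use no normal approximation.

Several ingredients are borrowed. Permuting a fixed weight vector is the rank statistics device of Mason and Newton [17]. Unequal weights improve the central limit theorem in Klartag and Sodin [14], and they enter the pivots of Csörgő and Nasari [9]. Matching power sums is a real variant of the Prouhet–Tarry–Escott problem [4].

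## 2 Consistency of the bootstrap for a reweighted mean

Norms of vectors and tensors are Euclidean. Let $\mathcal P_d(\lambda)$ be the class of laws of $\mu+MZ$, where $M$ is any $d\times d$ matrix and $Z\in\mathbb R^d$ has mean zero, identity covariance, and satisfies
$$\operatorname{Var}g(Z)\le\lambda E|\nabla g(Z)|^2,\tag{2.1}$$
$$|E\,\partial_jg(Z)|\le\lambda d\,\sup|g|,\qquad 1\le j\le d.\tag{2.2}$$
Here $g$ is smooth, and in (2.2) it is bounded with bounded gradient. The Poincaré inequality (2.1) implies that $\lambda\ge1$ and that all moments are finite. Condition (2.2) is a mild bound on the variation of the density. For one universal $\lambda$, the class contains every log-concave law on $\mathbb R^d$ (Section 6).

In Section 3 we construct $u,v\in\mathbb R^n$, depending only on $n$ and an integer $k$, with $\sum v_i=0$. Let $\pi$ be a uniform random permutation independent of the data, and put
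$$\hat\mu=\frac{\sum_iu_iX_i}{\sum_iu_i},\qquad
\hat H(A)=P\Big(\frac{\sum_iv_{\pi(i)}X_i}{\sum_iu_i}\in A\ \Big|\ X_1,\dots,X_n\Big).\tag{2.3}$$
Thus $\hat H$ is an exchangeably weighted bootstrap estimate of $H(A)=P(\hat\mu-\mu\in A)$.

**THEOREM 2.1.** *There are $c,C>0$, depending only on $\lambda$, such that the following holds when $3\le k\le cn^{1/3}$ and $\log d\le n^{1/3}$. All but $Ck^3$ of the $u_i$ equal one, and for every $F\in\mathcal P_d(\lambda)$,*
$$\operatorname{Cov}(\hat\mu)=r\,\Sigma/n\quad\text{with}\quad 1\le r\le1+C(k^3/n)^{1/2}.\tag{2.4}$$
*Moreover, for every Borel set $A\subset\mathbb R^d$,*
$$|E\hat H(A)-H(A)|\le dn\,(Ck^3/n)^{k/4},\qquad \operatorname{Var}\hat H(A)\le C/n.\tag{2.5}$$

**COROLLARY 2.2.** *Let $\log d=o(n^{1/3})$ and $k=\lceil\log(dn)\rceil$. Then $r\to1$ and, uniformly over $F\in\mathcal P_d(\lambda)$ and Borel sets $A$,*
$$E(\hat H(A)-H(A))^2=O(1/n).\tag{2.6}$$
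*If $d\le n^p$ for a fixed $p>0$, then (2.6) holds with $k=\lceil4p+8\rceil$. In that case only a bounded number of observations are reweighted, and $r=1+O(n^{-1/2})$.*

Indeed, the bias in (2.5) is $O(1/n)$ in both cases. The set $A$ must be fixed in advance, since $\hat H$ is discrete.

The corollary yields confidence regions of any shape. Let $T$ be a real Borel function such that $T(\hat\mu-\mu)$ has a continuous distribution, with quantiles $q_\gamma$. Let $\hat q_\gamma$ be the $\gamma$-quantile of $T$ under $\hat H$. By (2.6) and Chebyshev's inequality, $q_{\gamma-\eta}\le\hat q_\gamma\le q_{\gamma+\eta}$ outside an event of probability $O(1/(n\eta^2))$. Taking $\eta=n^{-1/3}$ gives
$$P\big(T(\hat\mu-\mu)\le\hat q_\gamma\big)=\gamma+O(n^{-1/3}).$$

For the converse, let $\hat\mu$ be *any* estimate and $\hat H$ *any* probability measure on $\mathbb R^d$ computed from the data. Both may be randomized. Let $\mathcal E_d$ consist of the laws of invertible affine images of $d$ independent exponential variables. These laws are log-concave and lie in $\mathcal P_d(4)$. Put
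$$r_n=\sup_{F\in\mathcal E_d}\frac nd\,E|\Sigma^{-1/2}(\hat\mu-\mu)|^2,\qquad
\Delta_n=\sup_{F\in\mathcal E_d}\sup_A E|\hat H(A)-P(\hat\mu-\mu\in A)|.$$
The sample mean has $r_n=1$.

**THEOREM 2.3.** *Let $n\to\infty$ along any sequence, with $d=d(n)$.*

*(a) If $\liminf n^{-1/3}\log d>0$ and $\Delta_n\to0$, then $\liminf r_n>1$.*

*(b) If $n^{-1/3}\log d\to\infty$ and $\Delta_n\to0$, then $r_n\to\infty$.*

*(c) If $d/n^2\to\infty$ and $\hat\mu$ is the sample mean, then $\liminf\Delta_n>0$.*

Hence, uniformly over log-concave populations, the asymptotic precision of the sample mean is compatible with consistent estimation of the sampling distribution if and only if $\log d=o(n^{1/3})$. Part (c) is included to show that the reweighting is needed.

Some of our weights are negative, and the constants have not been optimized. We do not claim that (2.4) gives the smallest possible loss of precision within the admissible range.

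## 3 Weights with equal power sums

We join $u$ to $v$ by a path along which $m_2,\dots,m_k$ stay fixed. Constants in this section are absolute.

**PROPOSITION 3.1.** *Let $3\le k\le cn^{1/3}$ and $\varepsilon=(k^3/n)^{1/2}$. There is a continuous, piecewise smooth path $y(t)\in\mathbb R^n$, from a vector $u$ to a vector $v$, with the following properties.*

*(i) $m_2,\dots,m_k$ are constant along the path, and $m_1(v)=0$.*

*(ii) All but $Ck^3$ of the $u_i$ equal one, and $m_1(u)$ and $m_2(u)$ are $1+O(\varepsilon)$.*

*(iii) $\max_i|y_i(t)|\le2(nk)^{1/4}$ and $\int\sum_i|\dot y_i|\,dt\le Cn$.*

*(iv) At least $n/5$ coordinates equal one throughout.*

*(v) At least $n/4$ of the $v_i$ vanish, and $\sum_iv_i^21[|v_i|>5]\le C\varepsilon n$.*

The exceptional weights will lie near a large multiple of the points of
$$\mathcal S=\{\pm1,\pm2,\dots,\pm k\}\cup\{\pm\tfrac32,\pm\tfrac52\}.$$
The four half-integers provide the decay in the next lemma.

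**LEMMA 3.2.** *Let $x_s$, $s\in\mathcal S$, be real nodes with $|x_s-s|\le1/(8|s|)$, and let $\ell_s$ be their Lagrange basis polynomials. Then $|\ell_s''|\le Cs^{-4}$ on $[-\frac12,\frac12]$.*

*Proof.* Write $\ell_s(z)=p_s(z)/p_s(x_s)$, where $p_s(z)=\prod_{r\in\mathcal S,\,r\ne s}(1-z/x_r)$. The sum $\sum x_r^{-2}$ is bounded, and so is $\sum x_r^{-1}=\sum(x_r^{-1}-r^{-1})$. Since $|1-w|\le\exp(-\operatorname{Re}w+|w|^2/2)$, we have $|p_s(z)|\le C$ for complex $|z|\le1$.

For the unperturbed nodes, the denominator has modulus
$$2\prod_{r\in\mathcal S,\ r>0,\ r\ne|s|}|1-s^2/r^2|\ \ge\ cs^4.\tag{3.1}$$
To see this, extend the product over integers $r$ to infinity, which decreases it. By Euler's sine product, the integer factors then give $1/2$ if $s$ is an integer and $1/(\pi|s|)$ otherwise. The half-integer factors give at least $cs^4$.

With $\delta_r=x_r-r$, perturbing the nodes multiplies the denominator by
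$$\prod_{r\ne s}\frac{1+(\delta_r-\delta_s)/(r-s)}{1+\delta_r/r}.$$
The terms added to one have modulus at most $1/2$ and a bounded sum of squares. Also, $\sum|\delta_r/r|$ and $\sum_{r\neq s}|\delta_r/(r-s)|$ are bounded, by the Cauchy–Schwarz inequality. Finally, pairing $r$ with $-r$ gives
$$\Big|\delta_s\sum_{r\ne s}\frac1{r-s}\Big|
\le\frac1{8|s|}\Big(\frac1{2|s|}+\sum_{r>0,\ r\ne|s|}\frac{2|s|}{(r-|s|)^2}\Big)\le C.$$
So the logarithm of the multiplier is bounded, and $|\ell_s|\le Cs^{-4}$ on the unit disc. Cauchy's estimate finishes the proof. ∎

*Proof of Proposition 3.1.* Put
$$R=(n/k^3)^{1/4},\qquad N_s=\lceil C_1k^3s^{-4}\rceil,$$
with $C_1$ chosen below. Reserve $N_s$ coordinates for each $s\in\mathcal S$, which is $O(k^3)$ coordinates in all. Call the others ordinary. The constant $c$ is chosen after $C_1$, and is small enough that $R\ge10$.

*The ordinary coordinates.* Two of them are $(5\cos\vartheta,-5\sin\vartheta)$, initially with $\vartheta=\pi/4$. Their sum of cubes is a diffeomorphism from $0<\vartheta<\pi/2$ onto $(-125,125)$. The others start at one and are arranged in blocks of 18, any remainder being left alone.

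One block after another, move along a great circle from $(1,\dots,1)$ to the vector with one entry $3$, nine entries $-1$ and eight entries $0$. At both ends, the sum of squares and the sum of cubes equal 18. On the way, the sum of cubes changes by at most $18+18^{3/2}<95$, and we cancel this change by adjusting $\vartheta$.

The ordinary coordinates thus stay in $[-5,5]$, keep their sums of squares and of cubes, and travel a total distance of at most $Cn$. Let $\sum'$ denote summation over them. The functional
$$\mathcal B_t(h)={\sum}'y_i\dot y_i\,h(y_i)$$
vanishes on affine $h$, and therefore
$$|\mathcal B_t(h)|\le C\sup_{[-5,5]}|h''|\ {\sum}'|\dot y_i|.\tag{3.2}$$

*The reserved coordinates.* Give group $s$ the common value $Rx_s(t)$, where
$$N_sR^2x_s\dot x_s=-\mathcal B_t\big(\ell_s(\cdot/R)\big),\qquad x_s(0)=s,\tag{3.3}$$
and $\ell_s$ refers to the current nodes. In the box of Lemma 3.2, this system is smooth in $x$ and piecewise smooth in $t$. As long as the solution stays in the box, (3.2) and the lemma give
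$$\int|\dot x_s|\,dt\le\frac{Cn}{N_sR^4|s|^5}\le\frac{C}{C_1|s|},$$
with $C$ independent of $C_1$. Take $C_1=16C$. The solution then never reaches the boundary of the box, so it exists until all blocks have moved.

A polynomial $h$ of degree at most $k-2$ equals $\sum_sh(Rx_s)\ell_s(\cdot/R)$. Hence (3.3) gives $\sum_{i=1}^ny_i\dot y_ih(y_i)=0$, which says that $m_2,\dots,m_k$ are constant.

The reserved coordinates have moduli between $1$ and $2Rk=2(nk)^{1/4}$. Their sum of squares is at most
$$CR^2\sum_s(1+k^3s^{-4})s^2\le CR^2k^3=C\varepsilon n.$$
The sum of their moduli and the total distance they travel obey the same bound.

*Stopping.* While exactly $b$ blocks are complete, $\sum_iy_i=n-24b+O(\varepsilon n)$. This is positive at the start and negative at the end. Stop when it first vanishes, and call the result $v$. Then $b=n/24+O(\varepsilon n)$. So $n/4+O(\varepsilon n)$ ones have never moved, and at least $8b=n/3+O(\varepsilon n)$ coordinates vanish. All the assertions follow for small $c$. ∎

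## 4 Bias and variance of the bootstrap estimate

We now prove Theorem 2.1. Constants may depend on $\lambda$. Assertion (2.4) follows from (ii), because $r=m_2(u)/m_1(u)^2$.

Write $X_i=\mu+MZ_i$. Since $\sum v_i=0$, it is enough to consider a Borel function $|f|\le1$ and to compare
$$\Psi=E_\pi f\Big(\sum_iv_{\pi(i)}Z_i\Big)\quad\text{with}\quad Ef\Big(\sum_iu_iZ_i\Big).$$
By approximation in $L^2$ of the laws of the two sums, we may take $f$ smooth with compact support.

Two inequalities will be used for smooth $g$ with values in a Euclidean space:
$$|E\nabla g(Z)|\le\lambda d^{3/2}\|g\|_\infty,\tag{4.1}$$
$$|E\nabla g(Z)|\le\|g-Eg\|_2+\lambda^{1/2}\|\nabla g-E\nabla g\|_2.\tag{4.2}$$
The first follows from (2.2). For the second, note that $|E\nabla g|=\|(E\nabla g)Z\|_2$, and apply (2.1) to $g(z)-Eg-(E\nabla g)z$.

**LEMMA 4.1.** *Let $Qh(x)=Eh(x+Z)$, where $h$ is smooth, vector valued and bounded with bounded derivatives. For $m\ge C\log(2d)$,*
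$$\|\nabla Q^mh\|_\infty\le Cm^{-1/2}\|h\|_\infty.$$

*Proof.* Apply (4.2) to $g(z)=E[h(x+Z_1+\dots+Z_j)\mid Z_1=z]$. Conditioning a symmetric function of $j$ iid variables on one of them divides its variance by at least $j$. Therefore
$$\|\nabla Q^jh\|_\infty\le j^{-1/2}\big(\|h\|_\infty+\lambda^{1/2}\|\nabla h\|_\infty\big).\tag{4.3}$$
By (4.1), $\|\nabla Qh\|_\infty\le\lambda d^{3/2}\|h\|_\infty$. Now apply (4.3) repeatedly with $j=\lceil4\lambda\rceil$. After $l$ applications the gradient is at most $(1+2^{-l}\lambda d^{3/2})\|h\|_\infty$. Thus $O(\log 2d)$ factors $Q$ bring it down to $2\|h\|_\infty$. At least $m/2$ factors remain, and one more use of (4.3) gives the result. ∎

The next lemma is a cumulant expansion of the kind used by Barbour [2]. Its remainder is bounded by iterating the Poincaré inequality, as in Fathi [12].

**LEMMA 4.2.** *There are tensors $\kappa_{l,j}$, not depending on $g$, such that for smooth real $g$ with bounded derivatives and each coordinate $Z^{(l)}$,*
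$$\Big|EZ^{(l)}g(Z)-\sum_{j=1}^{k-1}\langle\kappa_{l,j},E\nabla^jg(Z)\rangle\Big|\le\lambda^{k/2}\|\nabla^kg\|_\infty.$$

*Proof.* The map $q\mapsto(E\nabla^jq(Z))_{0\le j<k}$ is a triangular linear bijection from the polynomials of degree less than $k$ onto the tuples of symmetric tensors. Choose $q$ with the same tuple as $g$. Then $k$ applications of (2.1) give $\|g-q\|_2\le\lambda^{k/2}\|\nabla^kg\|_\infty$. This also bounds $|EZ^{(l)}(g-q)(Z)|$. Finally, $EZ^{(l)}q(Z)$ is linear in the tuple, and it has no term with $j=0$ because $EZ=0$. ∎

*The bias.* Let $m=\lfloor n/(5(k+1))\rfloor$. For small $c$ it satisfies the hypothesis of Lemma 4.1. Using (iv), integrate out $(k+1)m$ observations whose weights stay equal to one. This replaces $f$ by $g=Q^{(k+1)m}f$. Since $Q$ commutes with $\nabla$,
$$\|\nabla^{k+1}g\|_\infty\le(Ck/n)^{(k+1)/2}.$$

Let $V_t$ be the sum of the remaining $y_i(t)Z_i$. Then
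$$\frac d{dt}Eg(V_t)=\sum_i\dot y_i\sum_{l=1}^dEZ_i^{(l)}\partial_lg(V_t).$$
Apply Lemma 4.2 in $Z_i$, conditionally on the other variables. The main terms add up to
$$\sum_{j=1}^{k-1}\Big(\sum_i\dot y_iy_i^j\Big)\sum_l\langle\kappa_{l,j},E\nabla^j\partial_lg(V_t)\rangle,$$
which vanishes by (i). By (iii), the remainders integrate to at most
$$Cnd\,\lambda^{k/2}\big(2(nk)^{1/4}\big)^k(Ck/n)^{(k+1)/2}\le dn\,(C'k^3/n)^{k/4}.$$
This is the first bound in (2.5).

*The variance.* Let $E_i$ and $\nabla_i$ act on $Z_i$. For $I\subset\{1,\dots,n\}$, write
$$U_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,U$$
for the orthogonal Hoeffding components of a function $U$, and put $\Pi_jU=\sum_{|I|=j}U_I$. For $i\in I$,
$$\nabla_i(U_I)=(\nabla_iU)_I+(\nabla_iU)_{I\setminus i}.\tag{4.4}$$
Set $\Phi=f(\sum v_iZ_i)$ and $G=\nabla f(\sum v_iZ_i)$, and let $a_j=\|\Pi_j\Phi\|_2^2$ and $b_j=\|\Pi_jG\|_2^2$. Note that $\sum a_j\le1$.

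The $I$-component of $f(\sum v_{\pi(i)}Z_i)$ vanishes unless $v_{\pi(i)}\ne0$ for all $i\in I$. By (v), this event has probability at most $(3/4)^{|I|}$. The Cauchy–Schwarz inequality gives
$$\|\Pi_j\Psi\|_2^2\le(3/4)^ja_j.\tag{4.5}$$

For small $j\geq1$ we need a different bound. Apply (2.1) to $\Psi_I$ in each variable $i\in I$, use (4.4), and sum to get
$$j\|\Pi_j\Psi\|_2^2\le\lambda\sum_i\big(\|\Pi_j\nabla_i\Psi\|_2^2+\|\Pi_{j-1}\nabla_i\Psi\|_2^2\big).$$
Here $\nabla_i\Psi=E_\pi[v_{\pi(i)}\nabla f(\sum_lv_{\pi(l)}Z_l)]$. Because $\sum v_i=0$, the matrix $(E_\pi v_{\pi(i)}v_{\pi(l)})$ has operator norm $\sum v_i^2/(n-1)\le2$. Bessel's inequality therefore gives
$$j\|\Pi_j\Psi\|_2^2\le2\lambda(b_{j-1}+b_j).\tag{4.6}$$

It remains to bound the $b_j$. Put $J=\lfloor n/(2000\lambda)\rfloor$. By (i), (ii) and (v), for small $c$ and $|I|\le2J$,
$$\sum_{i\in I}v_i^2\le\frac n{16\lambda},\qquad\sum_{i\notin I}v_i^2\ge\frac n2.\tag{4.7}$$
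For $i\notin I$, apply (4.2) to $\Phi_{I\cup i}$ as a function of $Z_i$. In view of (4.4), this yields
$$v_i^2\|G_I\|_2^2\le2\|\Phi_{I\cup i}\|_2^2+2\lambda v_i^2\|G_{I\cup i}\|_2^2.$$
Summing over $|I|=j<2J$ and $i\notin I$ gives $b_j\le4(j+1)a_{j+1}/n+b_{j+1}/4$. Hence $e_j=b_j/(j+1)$ satisfies
$$e_j\le4a_{j+1}/n+e_{j+1}/2.$$
At the upper end, (4.7) and (4.1) give
$$\frac n2\,b_{2J}\le\sum_iv_i^2\|E_iG\|_2^2=\sum_i\|E_i\nabla_i\Phi\|_2^2\le n\lambda^2d^3.$$
Iterating the recursion, and using $\log d\le n^{1/3}$, we find
$$\sum_{j=0}^Je_j\le\frac8n+2^{2-J}\lambda^2d^3\le\frac Cn.$$
Now use (4.6) for $1\le j\le J$ and (4.5) for $j>J$. This gives $\operatorname{Var}\Psi\le C/n$ and completes the proof of Theorem 2.1. ∎

## 5 The limit on the dimension

Let $\zeta_i$ be independent centered standard exponential variables. The characteristic function $\phi_y$ of $n^{-1/2}\sum y_i\zeta_i$ satisfies
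$$\log\phi_y(t)=-\sum_i\big\{\log(1-\mathrm ity_i/\sqrt n)+\mathrm ity_i/\sqrt n\big\}.$$
For $K>1$ define subsets of $\mathbb R^n$ by
$$\mathcal U=\{u:m_1(u)=1,\ m_2(u)\le K\},\qquad\mathcal V=\{v:m_1(v)=0,\ m_2(v)\le K\}.$$
Call $(\theta,K)$ *separating* if, for all large $n$ and all $u\in\mathcal U$, $v\in\mathcal V$,
$$\sup_{0\le t\le n}|\phi_u(t)-\phi_v(t)|\ge\exp(-\theta n^{1/3}).\tag{5.1}$$

**LEMMA 5.1.** *Every $\theta>0$ belongs to a separating pair, and so does every $K>1$.*

*Proof.* Otherwise (5.1) fails along a sequence $n\to\infty$ with parameters $\theta_n,K_n$. In the first case, $\theta_n=\theta$ and $K_n\to1$. In the second, $K_n$ is fixed and $\theta_n\to\infty$, and we may assume $\theta_n\le n^{1/6}$.

Let $K$ bound the $K_n$, and put $L=\theta_nn^{1/3}$. On $0\le t\le(L/K)^{1/2}$ we have $|\phi_u(t)|\ge e^{-Kt^2/2}\ge e^{-L/2}$. On that interval, therefore,
$$|\log\phi_v(t)-\log\phi_u(t)|\le2e^{-L/2}.\tag{5.2}$$

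Let $\alpha_n$ and $\beta_n$ be the empirical distributions of the entries of $u$ and $v$. For $\operatorname{Re}z>0$ define the analytic function
$$G_n(z)=\int\!\!\int_0^1\frac{py^2}{z-\mathrm ipy}\,dp\;d(\alpha_n-\beta_n)(y).$$
Then $|G_n(z)|\le K/\operatorname{Re}z$, and for real $z$,
$$G_n(z)=\frac zn\,(\log\phi_v-\log\phi_u)(\sqrt n/z).$$
Put $z_0=(nK/L)^{1/2}$, which tends to infinity. The function $G_n(1+z)$ is bounded by $K$ on the right half-plane. By (5.2), for large $n$ it is bounded by $e^{-L/2}$ on $[z_0,2z_0]$.

The potential
$$h(z)=\frac1{z_0}\int_{z_0}^{2z_0}\log\Big|\frac{z+s}{z-s}\Big|\,ds$$
is continuous on the closed half-plane and harmonic off that interval. It vanishes on the imaginary axis and is bounded by an absolute constant $C_0$. The maximum principle for subharmonic functions bounded above gives
$$|G_n(1+z)|\le K\exp\{-Lh(z)/(2C_0)\}.\tag{5.3}$$
For fixed $z$ we have $z_0h(z)\to(2\log2)\operatorname{Re}z$. Also $L/z_0=\theta_n^{3/2}/\sqrt K$, which is where the exponent $1/3$ arises.

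Pass to a subsequence along which $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weakly. The second moments are bounded, so $\alpha$ has mean one and $\beta$ has mean zero. The inner integral in $G_n$ is $o(y^2)$ as $|y|\to\infty$, so $G_n$ converges to the corresponding function $G$ for $\alpha-\beta$. By (5.3),
$$|G(1+z)|\le Ke^{-\tau\operatorname{Re}z},\qquad \operatorname{Re}z>0,$$
for some $\tau>0$ in the first case, and for every $\tau>0$ in the second.

Now $G$ is the Laplace transform of the bounded continuous function
$$q(s)=s^{-2}\int_0^sp\,\chi(p)\,dp,\qquad\text{where }\chi(p)=\int y^2e^{\mathrm ipy}\,d(\alpha-\beta)(y).$$
The Paley–Wiener theorem, applied to $e^{\tau z}G(1+z)/(1+z)$, shows that $q$ vanishes on $[0,\tau]$. Hence so does $\chi$.

In the first case $\alpha=\delta_1$. The measure $y^2d\beta(y)$ then has Fourier transform $e^{\mathrm ip}$ on $[0,\tau]$, so it equals $\delta_1$, and $\beta=\delta_1$. In the second case $y^2d\alpha=y^2d\beta$. Either way $\alpha$ and $\beta$ have the same mean, a contradiction. ∎

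*Proof of Theorem 2.3.* For (a) and (b), take a separating pair with $\log d\ge3\theta n^{1/3}$ for large $n$. In (b), $K$ may be arbitrarily large. For (c), take $K=2$ and replace $\mathcal U$ by $\{(1,\dots,1)\}$. It suffices to show that $\liminf\Delta_n>0$ along any subsequence on which $r_n\le K_0<K$.

Put $D=d-n+1$, so that $D/d\to1$. Let $Z_1,\dots,Z_n\in\mathbb R^D$ have independent centered standard exponential entries, and write $S_y=n^{-1/2}\sum y_iZ_i$.

*A separating statistic.* There is a continuous function $\rho$ on $\mathbb R^D$ with
$$\sup_{u\in\mathcal U}P(\rho(S_u)>1)\to0,\qquad\sup_{v\in\mathcal V}P(\rho(S_v)\le3)\to0.\tag{5.4}$$
For (a) and (b), let $\hat\phi_x(t)=D^{-1}\sum_je^{\mathrm itx_j}$ and take
$$\rho(x)=4e^{\theta n^{1/3}}\min_{u\in\mathcal U}\sup_{0\le t\le n}|\hat\phi_x(t)-\phi_u(t)|.$$
If $m_2(y)\le K$, then
$$E\sup_{0\le t\le n}|\hat\phi_{S_y}-\phi_y|\le\int_0^nE|\hat\phi_{S_y}'-\phi_y'|\,dt\le n(K/D)^{1/2}=o(e^{-\theta n^{1/3}}).$$
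So (5.4) follows from (5.1).

For (c), take
$$\rho(x)=\frac4D\sum_j\Big\{\frac n6(x_j^4-6x_j^2+3)-\sqrt n\,x_j^3-x_j^2+2\Big\}.$$
For $m_2(y)\le2$, the variance of $\rho(S_y)$ is $O(n^2/D)=o(1)$, and its mean is
$$2n(m_2-1)^2+4(m_4-2m_3-m_2+2).$$
This mean is zero on $\mathcal U$ and, by (1.2), at least 4 on $\mathcal V$. Again (5.4) follows.

*Populations that hide the $Z_i$.* Let $U_1,\dots,U_n\in\mathbb R^{n-1}$ have further independent centered standard exponential entries, and observe
$$X_i=(U_i,\ \sigma Z_i+BU_i+b).$$
For each $\sigma>0$, matrix $B$ and vector $b$, this population belongs to $\mathcal E_d$. The map $\Gamma(x',x'')=\sqrt n\,(x''-Bx')/\sigma$ satisfies $|\Gamma x|^2\le n|\Sigma^{-1/2}x|^2$.

Draw $W$ from $\hat H$. The $U_i$ are almost surely affinely independent, so there are unique representations
$$\hat\mu=\frac1n\sum_iu_iX_i+(0,\xi_0/\sqrt n),\qquad W=\frac1n\sum_iv_iX_i+(0,\xi_1/\sqrt n)$$
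with $m_1(u)=1$ and $m_1(v)=0$. The vectors $u,v,\xi_0,\xi_1$ depend only on the data and on independent randomization. In case (c), $u=(1,\dots,1)$. We have
$$\Gamma(\hat\mu-\mu)=S_u+\xi_0/\sigma,\qquad\Gamma W=S_v+\xi_1/\sigma.\tag{5.5}$$

Choose the population at random. Let $\sigma$ be uniform on $\{2^{-1},\dots,2^{-N}\}$, and let the entries of $B$ and $b$ be independent $N(0,\omega^2)$. Given the $U_i$, the array $(BU_i+b)_{i\le n}$ is $\omega$ times a nondegenerate Gaussian vector. The effect of shifting it by $(\sigma Z_i)$ tends to zero in total variation as $\omega\to\infty$.

For given $n$ and $N$, we may therefore choose $\omega$ so large that treating $(u,v,\xi_0,\xi_1)$ as independent of $(Z_1,\dots,Z_n,\sigma)$ changes probabilities by at most $1/n$.

*Conclusion.* Fix $K_1\in(K_0,K)$, and put
$$a=(K_1D)^{1/2},\qquad A=\{x:|x|\le a,\ \rho(x)\le2\}.$$
Choose $\eta\in(0,1]$ so that $|\rho(x)-\rho(x')|\le1$ whenever $|x|\le a$ and $|x-x'|\le\eta$. Let $V=S_y+\xi/\sigma$ be either vector in (5.5).

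As $\sigma$ varies, the points $\xi/\sigma$ of norm greater than $\eta$ are collinear and more than $\eta$ apart. At most $1+2a/\eta$ of them give $|V|\le a$. Taking $N\ge n(1+2a/\eta)$, we obtain
$$P(|V|\le a,\ |\xi|/\sigma>\eta)=o(1).$$
Next, for fixed $y$ the variable $|S_y|^2$ has mean $Dm_2(y)$ and variance at most $8Dm_2(y)^2$. Chebyshev's inequality gives
$$P(|S_y|\le a+1,\ m_2(y)>K)=o(1).$$
Thus, outside an event of probability $o(1)$, the inequality $|V|\le a$ implies both $m_2(y)\le K$ and $|\rho(V)-\rho(S_y)|\le1$.

It now follows from (5.4) that $P(\Gamma W\in A)=o(1)$. It also follows, with Markov's inequality, that
$$P(\Gamma(\hat\mu-\mu)\in A)\ge P(|\Gamma(\hat\mu-\mu)|\le a)-o(1)\ge1-K_0/K_1-o(1).$$
The difference of these two probabilities is an average, over populations in $\mathcal E_d$, of
$$P(\hat\mu-\mu\in\Gamma^{-1}A)-E\hat H(\Gamma^{-1}A).$$
Hence $\Delta_n\ge1-K_0/K_1-o(1)$. ∎

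## 6 Log-concave populations

Every log-concave law on $\mathbb R^d$ is an affine image of a log-concave $Z\in\mathbb R^d$ with mean zero and identity covariance. The recently proved Kannan–Lovász–Simonovits conjecture states that every such $Z$ satisfies (2.1) with one universal constant. See Bizeul, Klartag and Lehec [3, Theorem 1.1], and also [1]. This is our only use of that result. Theorems 2.1 and 2.3 do not depend on it.

It remains to check (2.2). Replacing $Z$ by $\sqrt{1-s}\,Z+\sqrt s\,Z'$, with $Z'$ an independent standard normal vector, and letting $s\downarrow0$ afterwards, we may assume a smooth positive density proportional to $e^{-V}$. Here $V$ is convex, and we normalize it so that $\min V=0$. Integration by parts gives $E\langle\nabla V(Z),Z-x\rangle=d$ for every $x$. Taking $x$ to be a minimizer and using convexity gives $EV(Z)\le d$.

Consider the compact convex set
$$\{E\,Zq(Z):0\le q\le2,\ Eq(Z)=1\}.$$
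Its support function in a unit direction $e$ is at least the mean absolute deviation of $\langle e,Z\rangle$ about its median. This is at least $1/4$, since a log-concave density on the line with variance one is bounded by one [16, Lemma 5.5]. So the set contains $\pm e_j/4$ for each coordinate vector $e_j$, and Jensen's inequality gives $V(\pm e_j/4)\le2d$. By convexity,
$$\tfrac14|\partial_jV(z)|\le2d+\langle\nabla V(z),z\rangle.$$
Hence $E|\partial_jV(Z)|\le12d$. Since $E\partial_jg(Z)=E\,g(Z)\partial_jV(Z)$, condition (2.2) holds for $\lambda\ge12$. Corollary 2.2 therefore applies uniformly to all log-concave populations.
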